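# Exact worst-case rates of the high-order proximal point algorithm and augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$th-order proximal point algorithm (PPA) with parameter $\lambda$ solves a monotone variational inequality to accuracy $R^p/(\lambda N^{p/2})$ in $N$ exact steps, where $R$ bounds the initial distance to a solution. We determine its exact worst case for every real $p\ge1$, every $N\ge2$ and every dimension $n\ge2$. The worst case is a plane rotation. For $p>1$, the known bound can be improved by the asymptotic factor $p^{-p/(2(p-1))}$ and by no more. For the $p$th-order augmented Lagrangian method (ALM) with penalty $\beta$ and exact subproblem solutions, we characterize the residual sequences that can occur on convex problems. The last residual is at most $\beta^{-1}\big((p+1)R/(2\sqrt p\,N)\big)^p$, where $R$ now refers to the multipliers. For fixed $p$, this bound and a companion bound on the dual gap are attained up to a factor $1-O(1/N)$ by basis pursuit problems with at most $N$ constraints.

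## 1. Introduction

The starting point of this paper is the work of Gao and Geng [5], who carried Nesterov's high-order proximal point method [13] over to the monotone variational inequality (VI) problem

$$x^*\in\Omega,\qquad (x-x^*)^TF(x^*)\ge0\quad\forall x\in\Omega .\tag{1.1}$$

Here $\Omega\subseteq\mathbb R^n$ is closed and convex, and $F$ is monotone. Given $p\ge1$, $\lambda>0$ and $x^0$, the $p$th-order PPA finds $x^k\in\Omega$ with

$$(x-x^k)^T\big[\lambda F(x^k)+\|x^k-x^{k-1}\|^{p-1}(x^k-x^{k-1})\big]\ge0\quad\forall x\in\Omega .\tag{1.2}$$

Nonlinear proximal steps of this kind go back to Luque [12]. The accuracy in [5] is measured by

$$e(\tilde x)=\sup\{(\tilde x-x)^TF(\tilde x)\mid x\in\Omega,\ \|x-\tilde x\|\le1\},$$

and the main theorem there states that $\|x^0-x^*\|\le R$ implies

$$e(x^N)\le \frac{R^p}{\lambda N^{p/2}} .\tag{1.3}$$

Gao and Geng also derive a $p$th-order ALM, for which they give the same order $O(N^{-p/2})$. We ask how far these two rates can be improved.

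For $p=1$ the answer is known. The bound (1.3) is then due to Brézis and Lions [2]. Gu and Yang [6] showed that the exact worst case of $\|x^N-x^{N-1}\|^2/R^2$ is $(1-1/N)^{N-1}/N$, attained by a rotation. For convex minimization, the exact bounds on the function value and on the subgradient norm are due to Taylor, Hendrickx and Glineur [15] and to Gu and Yang [7], respectively. Both are attained in dimension one. Potential-function proofs of these results appear in [1, 16]. The results come from performance estimation [4], which turns the worst case into a semidefinite program when the step sizes are known in advance. For $p>1$ the effective step size $\lambda\|x^k-x^{k-1}\|^{1-p}$ depends on the trajectory, so that reduction does not apply.

For $p>1$, the other global bounds that we know concern convex minimization. Nesterov [13] proved the order $O(N^{-p})$ for function values. Oikonomidis, Bodard, Laude and Patrinos [14, Theorem 3.3] obtained it with the constant $(p+1)^p$, and proved ergodic rates of the same order for the ALM. Lee and Park [11] also analyze the high-order ALM through its dual. The recent optimal complexity results for high-order VI methods [10, 17] count evaluations of derivatives of $F$, and do not give the worst case of (1.2).

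In this work we obtain the sharp rates for all $p\ge1$. Put

$$c_p=p^{-1/(p-1)}\quad(c_1=1/\mathrm e),\qquad C_p=\frac{p+1}{2\sqrt p}.$$

For the PPA with $n,N\ge2$, Theorem 3.4 gives the exact worst value of $e(x^N)$ as $\lambda^{-1}(\zeta_NR^2)^{p/2}$. The number $\zeta_N$ is determined by one scalar equation and satisfies

$$\frac{c_p}{N}\le\zeta_N\le\frac{c_p}{N-1}.$$

The key observation is that the monotonicity inequality between consecutive iterates, although nonlinear, is a *convex* constraint on their Gram matrix. We replace it by its tangent at the extremal trajectory and lose nothing.

For the ALM, Lemmas 4.1 and 4.2 describe the possible residual sequences exactly. Theorem 4.4 deduces that the last residual and the last dual gap are at most

$$\frac1\beta\Big(\frac{C_pR}{N}\Big)^p\qquad\text{and}\qquad \frac{p^{(p-1)/2}}{2^{p+1}}\,\frac{R^{p+1}}{\beta N^p},$$

and that neither constant can be lowered when the number of constraints is unrestricted. The order $N^{-p}$ can already be derived from [13]. What is new here is the optimal constants and the matching examples.

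Section 2 collects notation and basic inequalities. Section 3 treats the PPA and Section 4 the ALM. Section 5 lists the constants for small $p$.

## 2. Preliminaries and notation

The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$, and $q=1/p\in(0,1]$. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. Constants in $O(\cdot)$ depend only on $p$.

The map $d\mapsto\|d\|^{p-1}d$ is strictly monotone and coercive. Hence (1.2) has at most one solution, and it has one when $F$ is continuous. Our upper bounds apply whenever $x^*$ and the iterates exist. Write

$$d^k=x^{k-1}-x^k,\qquad s_k=\|d^k\| .$$

Then (1.2) reads

$$\lambda(x^k-x)^TF(x^k)\le s_k^{p-1}(x^k-x)^Td^k\quad\forall x\in\Omega.\tag{2.1}$$

In particular,

$$e(x^k)\le s_k^p/\lambda,\quad\text{with equality if }\Omega=\mathbb R^n.\tag{2.2}$$

The next lemma is contained in the proofs in [5, Section 3].

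**Lemma 2.1.** *Let $\{x^k\}$ satisfy (1.2) and let $x^*$ solve (1.1). Then*

$$(x^k-x^*)^Td^k\ge0\quad(k\ge1),\qquad s_{k-1}^{p-1}(d^{k-1})^Td^k\ge s_k^{p+1}\quad(k\ge2).\tag{2.3}$$

*Consequently $s_k$ is nonincreasing and $\sum_k s_k^2\le\|x^0-x^*\|^2$.*

*Proof.* For the first inequality, take $x=x^*$ in (2.1) and use $(x^k-x^*)^TF(x^k)\ge(x^k-x^*)^TF(x^*)\ge0$. Next, use (2.1) at step $k-1$ with $x=x^k$, then monotonicity, then (2.1) at step $k$ with $x=x^{k-1}$:

$$s_{k-1}^{p-1}(d^k)^Td^{k-1}\ge\lambda(d^k)^TF(x^{k-1})\ge\lambda(d^k)^TF(x^k)\ge s_k^{p+1}.$$

The Cauchy–Schwarz inequality now gives $s_k\le s_{k-1}$. The first inequality gives $\|x^{k-1}-x^*\|^2\ge\|x^k-x^*\|^2+s_k^2$, which we sum. ∎

## 3. Worst-case analysis of the pth-order PPA

### 3.1. A family of rotations

Fix $N\ge2$. For a parameter $\tau_N>0$, define

$$\tau_{k-1}=\tau_k(1+\tau_k)^{q-1},\qquad k=N,\dots,2,\tag{3.1}$$

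and, for $1\le k\le N$,

$$\rho_0=1,\qquad \rho_k=\frac{\rho_{k-1}}{1+\tau_k},\qquad \sigma_k=\tau_k\rho_k=\rho_{k-1}-\rho_k .$$

By (3.1),

$$\frac{\sigma_{k-1}}{\sigma_k}=(1+\tau_k)^q=\Big(\frac{\rho_{k-1}}{\rho_k}\Big)^q,\qquad 2\le k\le N,\tag{3.2}$$

so $\sigma_k^p/\rho_k$ does not depend on $k$. As in [6], our examples are rotations. For $p>1$ the angle changes from step to step.

**Lemma 3.1.** *Let $\Omega=\mathbb C$, $x^0=R>0$ and $F(z)=\mathrm i\omega z$, where $\omega=\lambda^{-1}R^{p-1}(\sigma_N^p/\rho_N)^{1/2}$. Then $F$ is monotone, $x^*=0$, and $s_k^2=\sigma_kR^2$ for $1\le k\le N$.*

*Proof.* The map $F$ is skew-symmetric, hence monotone. Put $x^k=x^{k-1}/(1+\mathrm i\sqrt{\tau_k})$. Then $|x^k|^2=\rho_kR^2$, $d^k=\mathrm i\sqrt{\tau_k}\,x^k$ and $s_k^2=\sigma_kR^2$. Therefore

$$s_k^{p-1}d^k=\mathrm iR^{p-1}(\sigma_k^p/\rho_k)^{1/2}x^k=\lambda F(x^k),$$

which is (1.2). ∎

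We now select one member of the family. Call $\tau_N$ *critical* if

$$\prod_{k=1}^N\frac{1+\tau_k}{1+q\tau_k}=p\quad(p>1),\qquad\qquad \tau_N=\frac1{N-1}\quad(p=1).\tag{3.3}$$

Each $\tau_k$ is an increasing bijection of $(0,\infty)$ as a function of $\tau_N$. For $p>1$ the product in (3.3) therefore increases continuously from $1$ to $p^N$, so the critical parameter exists and is unique. Define

$$\zeta_N=\sigma_N=\frac{\tau_N}{\prod_{k=1}^N(1+\tau_k)}\quad\text{at the critical }\tau_N.\tag{3.4}$$

### 3.2. The exact rate

The following lemma supplies the weights of a potential function.

**Lemma 3.2.** *Let $\tau_N$ be critical, and put*

$$w_k=\frac1{1+\tau_k}\prod_{j<k}\frac{1+q\tau_j}{1+\tau_j},\qquad m_k=\tau_kw_k,\qquad M_k=\sum_{j=1}^km_j,\qquad M_0=0.$$

*Then $M_N=1$, and*

$$w_k=qM_{k-1}+1-M_k\qquad(1\le k\le N),\tag{3.5}$$

$$\sqrt{\tau_k}\,w_k\le\sqrt{\tau_{k-1}}\,w_{k-1}\qquad(2\le k\le N).\tag{3.6}$$

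*If $p>1$, then (3.6) is strict.*

*Proof.* Let $V_k=\prod_{j<k}(1+q\tau_j)/(1+\tau_j)$. Then $V_k=w_k+m_k$ and $V_k-V_{k+1}=(1-q)m_k$. Hence $V_k=1-(1-q)M_{k-1}$, which gives (3.5). For $p>1$, (3.3) says that $V_{N+1}=q$, so $M_N=1$. For $p=1$, every $m_k$ equals $1/N$.

By the concavity of $u\mapsto u^q$,

$$1+q\tau_{k-1}=1+q\tau_k(1+\tau_k)^{q-1}\le(1+\tau_k)^q .$$

It follows that

$$\frac{\sqrt{\tau_{k-1}}\,w_{k-1}}{\sqrt{\tau_k}\,w_k}=(1+\tau_k)^{(q-1)/2}\,\frac{1+\tau_k}{1+q\tau_{k-1}}\ge(1+\tau_k)^{(1-q)/2}.$$

The right-hand side is at least $1$, and exceeds $1$ if $p>1$. ∎

Next we compare an arbitrary run of the algorithm with the rotation. Set

$$X_k=\frac{x^k-x^*}{\sqrt{\rho_k}},\quad U_k=\frac{d^k}{\sqrt{\sigma_k}},\qquad \xi_k=\|X_k\|^2,\quad u_k=\|U_k\|^2,\quad \gamma_k=X_k^TU_k .$$

Lemma 2.1 gives $\gamma_k\ge0$.

**Lemma 3.3.** *Let $\{x^k\}$ satisfy (1.2), with $s_N>0$. Then*

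$$\xi_k+\tau_ku_k+2\sqrt{\tau_k}\,\gamma_k=(1+\tau_k)\xi_{k-1}\qquad(1\le k\le N),\tag{3.7}$$

$$(p+\tau_k)u_k+2\sqrt{\tau_k}\,\gamma_k\le p\,u_{k-1}+\tau_k\xi_{k-1}+2\sqrt{\tau_k}\,\gamma_{k-1}\qquad(2\le k\le N).\tag{3.8}$$

*Proof.* The relation $x^{k-1}=x^k+d^k$ becomes

$$\sqrt{1+\tau_k}\,X_{k-1}=X_k+\sqrt{\tau_k}\,U_k.\tag{3.9}$$

Taking squared norms gives (3.7).

All $u_k$ with $k\le N$ are positive, because $s_k\ge s_N$. By (3.2), $(\sigma_k/\sigma_{k-1})^{p/2}=(1+\tau_k)^{-1/2}$. The second inequality in (2.3), followed by Bernoulli's inequality, therefore yields

$$2\sqrt{1+\tau_k}\,U_{k-1}^TU_k\ \ge\ 2u_{k-1}\Big(\frac{u_k}{u_{k-1}}\Big)^{(p+1)/2}\ \ge\ (p+1)u_k-(p-1)u_{k-1}.\tag{3.10}$$

From (3.9) we have $\sqrt{1+\tau_k}\,X_{k-1}^TU_k=\gamma_k+\sqrt{\tau_k}\,u_k$. Hence

$$\begin{aligned}0&\le\big\|\sqrt{1+\tau_k}\,U_k-U_{k-1}-\sqrt{\tau_k}\,X_{k-1}\big\|^2\\&=(1-\tau_k)u_k+u_{k-1}+\tau_k\xi_{k-1}+2\sqrt{\tau_k}\,(\gamma_{k-1}-\gamma_k)-2\sqrt{1+\tau_k}\,U_{k-1}^TU_k .\end{aligned}\tag{3.11}$$

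Substituting (3.10) into (3.11) gives (3.8). ∎

We can now determine the worst case.

**Theorem 3.4.** *Let $p\ge1$, $\lambda>0$, $R>0$ and $N\ge2$. Let $\{x^k\}$ be generated by (1.2) for a monotone VI with a solution $x^*$ such that $\|x^0-x^*\|\le R$. Then*

$$\|x^N-x^{N-1}\|^2\le\zeta_NR^2,\qquad e(x^N)\le\frac1\lambda\big(\zeta_NR^2\big)^{p/2}.\tag{3.12}$$

*For every $n\ge2$, both bounds are attained by a linear skew-symmetric $F$ on $\Omega=\mathbb R^n$. Moreover,*

$$\frac{c_p}{N}\le\zeta_N\le\frac{c_p}{N-1}.\tag{3.13}$$

*Proof.* We may assume $s_N>0$. Take the critical $\tau_N$, and define $E_0=\xi_0$ and

$$E_k=M_ku_k+(1-M_k)\xi_k+2\sqrt{\tau_k}\,w_k\gamma_k,\qquad1\le k\le N.$$

Multiplying (3.7) for $k=1$ by $w_1=1-M_1=1/(1+\tau_1)$ gives $E_1=E_0$.

For $k\ge2$, add $1-M_k$ times (3.7) to $qM_{k-1}$ times (3.8). By (3.5), the coefficient of $u_k$ on the left is $M_{k-1}+\tau_kw_k=M_k$. The coefficient of $\xi_{k-1}$ on the right is $1-M_k+\tau_kw_k=1-M_{k-1}$. Thus

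$$E_k\le M_{k-1}u_{k-1}+(1-M_{k-1})\xi_{k-1}+2\sqrt{\tau_k}\,qM_{k-1}\gamma_{k-1}.$$

By (3.5) and (3.6),

$$\sqrt{\tau_k}\,qM_{k-1}\le\sqrt{\tau_k}\,w_k\le\sqrt{\tau_{k-1}}\,w_{k-1}.$$

Since $\gamma_{k-1}\ge0$, we obtain $E_k\le E_{k-1}$. As $M_N=1$ and $\gamma_N\ge0$,

$$s_N^2/\zeta_N=u_N\le E_N\le E_0\le R^2 .$$

Together with (2.2), this proves (3.12). Equality holds for the example of Lemma 3.1, extended by zero in the other $n-2$ coordinates.

To prove (3.13), let

$$J(\rho)=\int_\rho^1(\rho/v)^q\,dv,\qquad0<\rho<1.$$

This equals $(\rho^q-\rho)/(1-q)$ for $p>1$, and $-\rho\ln\rho$ for $p=1$. In both cases its maximum is $c_p$.

For any $\tau_N>0$, split the integral $J(\rho_N)$ over the intervals $[\rho_k,\rho_{k-1}]$. The $k$th interval has length $\sigma_k$, and $\sigma_k(\rho_N/\rho_k)^q=\sigma_N$ by (3.2). Bounding the integrand by its values at the endpoints gives

$$\sigma_N\sum_{k=1}^N(1+\tau_k)^{-q}\le J(\rho_N)\le N\sigma_N .\tag{3.14}$$

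As $\tau_N$ varies, $\rho_N$ takes every value in $(0,1)$. Choose $\tau_N$ with $J(\rho_N)=c_p$. The corresponding rotation has $s_N^2\ge c_pR^2/N$, so (3.12) gives $\zeta_N\ge c_p/N$.

For the critical $\tau_N$, (3.5) gives $w_k\ge q(1-m_k)$. Hence $m_k\ge q\tau_k(1-m_k)$, and

$$(1+\tau_k)^{-q}\ge\frac1{1+q\tau_k}\ge1-m_k .$$

The sum in (3.14) is therefore at least $N-1$, and $(N-1)\zeta_N\le c_p$. ∎

**Remark 3.5.** The theorem determines the iteration complexity to within one step. Let $K_\varepsilon=c_pR^2(\lambda\varepsilon)^{-2/p}$. Every $N\ge K_\varepsilon+1$ guarantees $e(x^N)\le\varepsilon$. For $n\ge2$, no $N$ with $2\le N<K_\varepsilon$ does.

**Remark 3.6.** For $p>1$ the extremal trajectory is unique up to an isometry. Indeed, suppose that $s_N^2=\zeta_NR^2$. Then $u_N=E_N=\dots=E_0=R^2$. Since (3.6) is strict, all $\gamma_k$ vanish. Equality in (3.10) gives $u_k=R^2$ for all $k$, and then (3.7) gives $\xi_k=R^2$. Finally, the square in (3.11) vanishes. Together with (3.9), this determines $X_0,\dots,X_N$ from the orthogonal pair $X_1,U_1$.

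### 3.3. A single mapping in the plane

The rotation in Theorem 3.4 depends on $N$. On a fixed problem, $s_k^2$ is summable and nonincreasing, so $e(x^k)=o(k^{-p/2})$. For $p=1$, Davis and Yin [3] showed by an infinite-dimensional example that this exponent cannot be raised. The next result shows that, for every $p$, the little-$o$ estimate cannot be improved even in the plane.

**Proposition 3.7.** *Let $p\ge1$ and $\lambda>0$, and let $\eta_k>0$ tend to zero. There is a Lipschitz monotone $F:\mathbb R^2\to\mathbb R^2$ with $F(0)=0$ such that, for $\Omega=\mathbb R^2$ and $\|x^0\|=1$,*

$$e(x^k)\ge\eta_kk^{-p/2}\quad\text{for infinitely many }k.$$

*Proof.* By rescaling $F$ and $\eta_k$, we may take $\lambda=1$. For $a>0$ and $r=|z|$, define $H_a(0)=0$ and

$$H_a(z)=\big(\varphi(r)+\mathrm i\psi(r)\big)\frac zr,\qquad\varphi(r)=2(\sqrt{ar}-a)_+,\qquad\psi(r)=(r-4a)_+ .$$

This map is continuous and vanishes for $r\le a$. Away from the circles $r=a$ and $r=4a$, its Jacobian in the polar frame is

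$$\begin{pmatrix}\varphi'&-\psi/r\\ \psi'&\varphi/r\end{pmatrix},$$

and all entries are at most $1$ in absolute value. For $r<4a$ the matrix is diagonal with nonnegative entries. For $r>4a$ its symmetric part has off-diagonal entry $2a/r$ and diagonal entries at least $\sqrt{a/r}\ge2a/r$. Hence $H_a$ is monotone and $2$-Lipschitz.

Start with $a_0=1$, $\omega_{-1}=1$ and $k_{-1}=0$. Given $a_j$, put

$$S_j=\frac{a_j}{16\sqrt{k_j}},\qquad\omega_j=\frac{S_j^p}{a_j},\qquad a_{j+1}=S_j^2\le\frac{a_j}{256},$$

where the integer $k_j>k_{j-1}$ is so large that $\omega_j\le\omega_{j-1}/2$ and $\eta_{k_j}\le(a_j/16)^p/4$. The map $F=\sum_{j\ge0}\omega_jH_{a_{j+1}}$ is monotone and Lipschitz.

Fix $j$. For $r\le a_j$, the terms with index below $j$ vanish. In that disk, $|F(z)|\le4S_j^p$, and the radial component of $F(z)$ is at most $4\omega_jS_j$. For all $r\ge a_j/4$, the tangential component gives $|F(z)|\ge\omega_jr/2$.

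Suppose that $|x^{k-1}|\ge a_j/2$ and $r=|x^k|\le a_j$. Then $s_k=|F(x^k)|^q\le4S_j\le a_j/4$, so $r\ge a_j/4$. Since $d^k$ has the direction of $F(x^k)$,

$$|x^{k-1}|^2-|x^k|^2=s_k^2+2(x^k)^Td^k\le16S_j^2+2r\cdot4S_j\cdot\frac{4\omega_jS_j}{\omega_jr/2}=80S_j^2 .$$

By induction, $\min\{|x^k|,a_j\}^2\ge a_j^2-80kS_j^2\ge a_j^2/4$ for all $k\le k_j$. Therefore

$$e(x^{k_j})=|F(x^{k_j})|\ge\frac{\omega_ja_j}4=\frac{S_j^p}4\ge\eta_{k_j}k_j^{-p/2}.\qquad∎$$

## 4. Application to the linearly constrained convex optimization problem

### 4.1. The pth-order ALM and its dual

Consider

$$\min\{f(x)\mid Ax=b,\ x\in\mathcal X\},\tag{4.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $\mathcal X$ is closed and convex. We assume that $L(x,y)=f(x)+y^T(Ax-b)$ has a saddle point $(x^*,y^*)$. The $p$th-order ALM of [5] is

$$\begin{cases}x^k\in\arg\min\Big\{L(x,y^{k-1})+\dfrac{\beta^q}{1+q}\|Ax-b\|^{1+q}\ \Big|\ x\in\mathcal X\Big\},\\[2mm] y^k=y^{k-1}+\beta^q\|Ax^k-b\|^{q-1}(Ax^k-b),\end{cases}\tag{4.2}$$

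with $y^k=y^{k-1}$ if $Ax^k=b$. We assume that the minimizers exist.

The multiplier $y^*$ minimizes the convex function $h(y)=-\inf_{x\in\mathcal X}L(x,y)$. Put

$$g^k=b-Ax^k,\qquad r_k=\|g^k\|,\qquad\delta_k=h(y^k)-h(y^*).$$

The residual $r_k$ is the stopping criterion of [5], and $\delta_k$ is the dual gap.

The penalty in (4.2) is convex and differentiable. Hence the first line of (4.2) holds exactly when $x^k$ minimizes $L(\cdot,y^k)$ over $\mathcal X$, with $y^k$ given by the second line. It follows that $g^k\in\partial h(y^k)$. If $r_k>0$, then

$$y^{k-1}-y^k=\alpha_kg^k,\qquad\alpha_k=\beta^qr_k^{q-1}.\tag{4.3}$$

This is the known equivalence with Nesterov's method for $h$ [5, 14]. We write $T_k=\alpha_1+\dots+\alpha_k$ and $T_0=0$. If $r_N=0$, then $\delta_N=0$ as well, so we concentrate on the case $r_N>0$.

The next lemma is the classical proximal estimate of Güler [8] with no term discarded; see also [1, 7].

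**Lemma 4.1.** *Let the iterates be generated by (4.2), with $r_N>0$. Then $r_1\ge\dots\ge r_N$, and*

$$\|y^0-y^*\|^2\ \ge\ D+\Big(T_Nr_N+\frac{\delta_N}{r_N}\Big)^2,\qquad D:=\sum_{k=1}^{N-1}T_k^2(r_k^2-r_{k+1}^2).\tag{4.4}$$

*Proof.* If $k\ge2$ and $r_k>0$, the monotonicity of $\partial h$ and (4.3) give $(g^{k-1}-g^k)^Tg^k\ge0$. Hence $r_{k-1}\ge r_k$, and the first claim follows by backward induction.

The subgradient inequality at $y^k$ gives

$$\|y^{k-1}-y^*\|^2\ge\|y^k-y^*\|^2+2\alpha_k\delta_k+\alpha_k^2r_k^2\quad(k\ge1),\qquad\delta_{k-1}\ge\delta_k+\alpha_kr_k^2\quad(k\ge2).$$

Let $\Phi_0=\|y^0-y^*\|^2$ and $\Phi_k=\|y^k-y^*\|^2+2T_k\delta_k$. The two inequalities imply $\Phi_{k-1}-\Phi_k\ge(T_k^2-T_{k-1}^2)r_k^2$. Summation by parts gives

$$\sum_{k=1}^N(T_k^2-T_{k-1}^2)r_k^2=D+T_N^2r_N^2.\tag{4.5}$$

Finally, $\delta_N\le r_N\|y^N-y^*\|$, so $\Phi_N\ge\delta_N^2/r_N^2+2T_N\delta_N$. Adding these estimates proves (4.4). ∎

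### 4.2. Basis pursuit realizes every residual sequence

The conditions of Lemma 4.1 are the only restrictions. Our example is separable, and its coordinates reach their optimal values at different times. A similar device is used for path-length lower bounds in [9].

**Lemma 4.2.** *Let $r_1\ge\dots\ge r_N>0$ and $\delta_N\ge0$ be arbitrary. There is a problem $\min\{\|x\|_1\mid Ax=b\}$, with $A$ diagonal of order at most $N$, on which (4.2) started at $y^0=0$ has these residuals and this final dual gap. Its optimal multiplier is unique, and (4.4) holds with equality.*

*Proof.* Compute $\alpha_k$ and $T_k$ from the prescribed $r_k$. Put

$$v_j=\sqrt{r_j^2-r_{j+1}^2},\quad\hat T_j=T_j\quad(j<N),\qquad v_N=r_N,\quad\hat T_N=T_N+\delta_N/r_N^2 .$$

Use one coordinate for each $j$ with $v_j>0$, and set $A_{jj}=1/(v_j\hat T_j)$ and $b_j=-v_j$. Then $h(y)=-v^Ty$ on the box $|y_j|\le v_j\hat T_j$, and $h=+\infty$ outside it. The unique minimizer is $y_j^*=v_j\hat T_j$, and $\|y^*\|^2$ is the right-hand side of (4.4).

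For $1\le k\le N$, define

$$y_j^k=v_j\min\{T_k,T_j\},\qquad x_j^k=\begin{cases}-v_j/A_{jj},&j<k,\\0,&j\ge k.\end{cases}$$

The $j$th entry of $Ax^k-b$ is $0$ for $j<k$ and $v_j$ for $j\ge k$. Hence $\|Ax^k-b\|=r_k$ and $y^k-y^{k-1}=\alpha_k(Ax^k-b)$.

Moreover, $A_{jj}y_j^k$ lies in $[0,1]$, and it equals $1$ when $j<k$. Thus $-A^Ty^k\in\partial\|x^k\|_1$, and (4.2) holds. These are the only iterates, since $A$ is invertible and the penalty is strictly convex. Finally,

$$h(y^N)-h(y^*)=v_N^2(\hat T_N-T_N)=\delta_N.\qquad∎$$

### 4.3. The sharp rate of the pth-order ALM

It remains to optimize over the scalar sequences allowed by (4.4).

**Lemma 4.3.** *For all $r_1\ge\dots\ge r_N>0$,*

$$N(\beta r_N)^q\le T_Nr_N+\frac{p-1}{2\sqrt p}\sqrt D .$$

*Proof.* For $p=1$ the two sides are equal, so let $p>1$. Define $G(t)=r_k/r_N\ge1$ for $t\in(T_{k-1},T_k]$. By (4.3) and (4.5),

$$\int_0^{T_N}G^{1-q}\,dt=N\beta^qr_N^{q-1},\qquad\int_0^{T_N}2t\,(G^2-1)\,dt=\frac D{r_N^2}.$$

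For $v>0$, let

$$\chi(v)=\max_{z\ge1}\Big\{z^{1-q}-1-\frac{1-q}2\,v\,(z^2-1)\Big\}\ge0 .$$

The derivative in $z$ is $(1-q)(z^{-q}-vz)$, so the maximum is at $z=\max\{1,v^{-1/(1+q)}\}$. Therefore $\chi(v)=0$ for $v\ge1$, and

$$\chi(v)=\frac{1+q}2\,v^{-\frac{1-q}{1+q}}-1+\frac{1-q}2\,v\qquad(0<v<1).$$

Consequently,

$$\int_0^\infty\chi(v)\,dv=\frac{(1+q)^2}{4q}-1+\frac{1-q}4=\frac{p-1}4 .$$

For $\theta>0$, take $z=G(t)$ and $v=t/\theta$ in the definition of $\chi$, and integrate over $(0,T_N]$. This gives

$$N\beta^qr_N^{q-1}\le T_N+\frac{(1-q)D}{4\theta r_N^2}+\frac{(p-1)\theta}4 .$$

Take the infimum over $\theta$ and multiply by $r_N$. ∎

**Theorem 4.4.** *Let $p\ge1$, $\beta>0$, $R>0$ and $N\ge1$. Let (4.2) be applied to a convex problem (4.1) with a saddle point satisfying $\|y^0-y^*\|\le R$. Then*

$$\|Ax^N-b\|\le\frac1\beta\Big(\frac{(p+1)R}{2\sqrt p\,N}\Big)^p,\qquad h(y^N)-h(y^*)\le\frac{p^{(p-1)/2}}{2^{p+1}}\,\frac{R^{p+1}}{\beta N^p}.\tag{4.6}$$

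*For fixed $p$ and $N\to\infty$, each bound is attained up to a factor $1-O(1/N)$ by a basis pursuit problem with at most $N$ constraints and $y^0=0$.*

*Proof.* We may assume $r_N>0$. Put $s=(\beta r_N)^q$, and note that $1+(p-1)^2/(4p)=C_p^2$. Lemma 4.3, the Cauchy–Schwarz inequality and (4.4) give

$$Ns+\frac{\delta_N}{r_N}\le\Big(T_Nr_N+\frac{\delta_N}{r_N}\Big)+\frac{p-1}{2\sqrt p}\sqrt D\le C_pR .$$

The first bound in (4.6) follows at once. We also obtain

$$\delta_N\le\frac{s^p(C_pR-Ns)}\beta\le\frac{p^p}{(p+1)^{p+1}}\,\frac{(C_pR)^{p+1}}{\beta N^p},\tag{4.7}$$

by maximizing over $s$. This is the second bound.

We turn to sharpness. By Lemma 4.2, it suffices to choose numbers $r_k$ and $\delta_N$ and to take for $R^2$ the right-hand side of (4.4). Replacing $(r_k,\delta_N)$ by $(c^pr_k,c^{p+1}\delta_N)$ multiplies $R$ by $c$. Dividing $(r_k,\delta_N)$ by $\beta$ turns an example with penalty $1$ into one with penalty $\beta$ and the same $R$. Neither change affects the ratio of the two sides in (4.6). We therefore take $\beta=1$, $r_N=1$, and leave $R$ free.

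Choose $\delta_N=0$ for the first bound and $\delta_N=N/p$ for the second, and put $\ell=N+\delta_N$. It is enough to arrange that

$$C_pR=\ell+O(1).\tag{4.8}$$

Indeed, in the first case the bound on $r_N=1$ is then $1+O(1/N)$. In the second case the last expression in (4.7) is $(N/p)(1+O(1/N))$.

For $p=1$, take all $r_k=1$, which gives $R=\ell$. For $p>1$, put $\nu=(p+1)/2$ and $K=\lfloor(1-1/\nu)\ell\rfloor$. Then $K\le(p-1)N/p<N$, and $K\ge1$ for large $N$. Set

$$T_k=\frac{K^{1-\nu}k^\nu}\nu\quad(0\le k\le K),\qquad T_k=T_K+k-K\quad(K<k\le N).$$

The increments $\alpha_k=T_k-T_{k-1}$ are nondecreasing and equal $1$ for $k>K$. Hence $r_k=\alpha_k^{-p/(p-1)}$ is nonincreasing, agrees with (4.3), and ends at $r_N=1$. For $1\le k\le K$,

$$(T_k^2-T_{k-1}^2)r_k^2=\frac K\nu\big(k^\nu+(k-1)^\nu\big)\Big(\frac{k^\nu-(k-1)^\nu}\nu\Big)^{-\frac\nu{\nu-1}}=\frac{2K}\nu\big(1+O(k^{-2})\big),$$

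by Taylor expansion at $k-\tfrac12$. These terms sum to $2K^2/\nu+O(N)$. Using (4.5), $T_K=K/\nu$ and $\ell-K=\ell/\nu+O(1)$, we find

$$\begin{aligned}R^2&=\frac{2K^2}\nu+(T_K+\ell-K)^2-T_K^2+O(N)\\&=(\ell-K)^2+\frac{2\ell K}\nu+O(N)=\frac{2\nu-1}{\nu^2}\,\ell^2+O(N).\end{aligned}$$

Since $(2\nu-1)/\nu^2=C_p^{-2}$, this proves (4.8). ∎

**Remark 4.5.** Lemmas 4.1 and 4.2 also give the exact worst residual for each finite $N$. After the scaling above, it equals $\beta^{-1}(R^2/Q_N)^{p/2}$, where

$$Q_N=\min\Big\{\sum_{k=1}^Ns_k^2+2\sum_{1\le j<k\le N}s_j^{1-p}s_k^{1+p}\ \Big|\ s_1\ge\dots\ge s_N=1\Big\}.$$

This is a convex program in the variables $s_k^2$, and the proof above shows that $N^2/C_p^2\le Q_N\le N^2/C_p^2+O(N)$.

**Remark 4.6.** With a single constraint, $(y^k-y^*)g^k\ge0$ gives $|y^{k-1}-y^*|=|y^k-y^*|+(\beta r_k)^q$. Hence $r_N\le\beta^{-1}(R/N)^p$. For $p>1$ we have $C_p>1$, so the one-dimensional examples that are extremal for $p=1$ are no longer extremal for large $N$.

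**Remark 4.7.** The upper bounds use only $g^k\in\partial h(y^k)$ and (4.3). Theorem 4.4 therefore also gives the optimal dimension-free constants, for the subgradient norm and for the function value, of Nesterov's exact unaccelerated method on closed proper convex functions.

## 5. Numerical values of the constants

The table evaluates our formulas for the orders $p=1,2,3$ used in the experiments of [5]. The sharp values for $p=1$ are those of [6, 7, 15].

| Quantity | Constant | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|---|
| PPA: $\lambda N^{p/2}e(x^N)/R^p$ | bound of [5] | $1$ | $1$ | $1$ |
| | sharp limit $c_p^{p/2}$ | $0.607$ | $0.5$ | $0.439$ |
| ALM: $\beta N^pr_N/R^p$ | sharp value $C_p^p$ | $1$ | $1.125$ | $1.540$ |
| ALM: $\beta N^p\delta_N/R^{p+1}$ | $(p+1)^p$, from [14] | $2$ | $9$ | $64$ |
| | sharp value $p^{(p-1)/2}/2^{p+1}$ | $0.25$ | $0.177$ | $0.188$ |

For this method, the bound of [14] is stated with the radius of the initial level set in place of $R$. It also covers inexact steps and some non-Euclidean norms, which we do not treat.

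## 6. Conclusion

With exact steps and a constant parameter, the $p$th-order PPA for monotone VIs has a plane rotation as its worst case in every dimension $n\ge2$. The exponent $p/2$ of [5] is optimal, and the squared step length has the sharp asymptotic constant $p^{-1/(p-1)}$. The $p$th-order ALM for convex problems has worst-case exponent $p$, and diagonal basis pursuit problems show that the constants in (4.6) are optimal.

Our ALM examples for $p>1$ use a number of constraints that grows with $N$. We leave open the sharp constant for a fixed number of constraints greater than one, and the exact worst case when the subproblems are solved inexactly.
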